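# Multicalibration Below the Proxy Error: How Many Sensitive Attributes Must Be Collected?

Claude

*Autonomous unpublished manuscript*

## Abstract

When sensitive attributes are missing from the training data, a model can be multicalibrated on proxy groups instead. If each proxy has misclassification error at most $\varepsilon$, this certifies a violation of about $\varepsilon$ on the true groups. We ask what the proxies are worth when the target violation $\alpha$ is smaller, so that some true attributes must be collected. For $k\ge 1/\alpha$ groups and $\alpha$ below a constant multiple of $\varepsilon$, we show that
$$\Theta\!\left(\frac{\varepsilon}{\alpha^3}+\frac{\log k}{\alpha^2}\right)$$
attribute queries are necessary and sufficient. Proxies thus multiply the known cubic cost of multicalibration by their error rate, even if every individual is misclassified by some proxy. This saving requires a randomized model. Deterministic models need $\Omega(\alpha^{-3}+\alpha^{-2}\log k)$ queries, which up to logarithmic factors is their cost with no proxies at all. By contrast, deterministic and randomized models are known to have the same rate on fully observed data. Our algorithm runs in polynomial time and rests on a new rounding rule for calibration that is stable under errors in group membership.

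## 1 Introduction

Risk scores used in medicine, lending and public services should mean the same thing for every population they are applied to. Multicalibration [HKRR18] formalizes this by requiring calibration on each of many overlapping groups. Training for it ordinarily uses the sensitive attributes of every individual in the sample, and historical records often lack them.

Bharti, Clemens-Sewall, Yi and Sulam [BCYS25] showed how proxies help. If a proxy misclassifies a group with probability at most $\varepsilon$, the calibration error on the true group exceeds the error on the proxy by at most $\varepsilon$. Multicalibrating on the proxies therefore brings the worst-case violation down to about $\varepsilon$. We call this level the *proxy floor*. It is significant in their experiments, where the largest proxy errors are around $0.1$.

A developer who needs a stronger guarantee can recover the true attributes of some past individuals, for example through a survey. Each recovered attribute costs money and privacy. How many are needed, and do the proxies reduce that number?

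We determine the answer. Below the floor, a randomized model can be trained at the optimal rate while attributes are collected for roughly an $\varepsilon$ fraction of the records. For deterministic models, the proxies have essentially no worst-case value below the floor.

### 1.1 Related Work

**Fairness with missing attributes.** Our starting point is [BCYS25], which uses no records containing both attribute and outcome. Kallus, Mao and Zhou [KMZ22] show that disparities are generally unidentified without such records. Diana et al. [DGK+22] construct proxies that support downstream fair training. Awasthi et al. [ABK+21] query attributes to estimate the bias of a fixed classifier, and Elzayn et al. [EBV+23] combine proxies with a small attribute-labeled subset to bound and enforce parity metrics. Futami and Ishida [FI26] study multicalibration when it is the outcome that is weakly observed.

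**Sample complexity of multicalibration.** The closest results concern fully observed data. Collina, Lu, Noarov and Roth [CLNR26] prove that $\widetilde\Theta(\alpha^{-3})$ samples are necessary and sufficient for polynomially many groups. Noarov and Roth [NR26] learn a deterministic $\alpha$-multicalibrated model from $\widetilde O(\alpha^{-3}+\alpha^{-2}\log k)$ samples, so randomization does not improve that rate. Lu, Noarov and Roth [LNR26] separate deterministic from randomized models for the weaker notion of calibrated multiaccuracy. To our knowledge, the best previous guarantee below the proxy floor comes from ignoring the proxies and collecting $\widetilde O(\alpha^{-3})$ attributes.

**Techniques.** Our algorithm uses the online-to-batch template of [GJN+22, NRRX25], with gradient steps within groups and exponential weights across groups as in [GMS25]. It queries at random, as in label-efficient prediction [CLS05]. Its residual estimate is the augmented inverse-probability estimator [RRZ94], which also underlies prediction-powered inference [ABF+23]. The two-point hedge that we stabilize is due to Foster [Fos99]; see also [FH21]. Our lower bounds adapt the staircase distributions and dyadic decoding of [CLNR26].

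### 1.2 Our Contributions

1. We give an efficient algorithm that reaches violation $\alpha$ with $O(\varepsilon\alpha^{-3}+\alpha^{-2}\log k)$ attribute queries. Its only assumption on the proxies is their error rate.
2. We prove a lower bound that matches up to a constant factor. It holds for adaptive queries, even when the feature–outcome and feature–attribute distributions are both known exactly.
3. We prove that deterministic models need $\Omega(\alpha^{-3})$ queries. With polynomially many groups and $\alpha$ a small constant multiple of $\varepsilon$, the cost is therefore $\widetilde\Theta(\alpha^{-2})$ for randomized models and $\widetilde\Theta(\alpha^{-3})$ for deterministic ones.

**Organization.** Section 2 describes the setting, and Section 3 defines the quantities we study. Section 4 states the bounds on the number of queries. Section 5 presents the algorithm, and Section 6 concludes. Proofs appear in the appendices.

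## 2 Preliminaries

**Notation.** Let $\mathcal D$ be a distribution over features $X$, sensitive attributes $Z$ and a label $Y\in\{0,1\}$. The groups $\mathcal G=\{g_1,\dots,g_k\}$ are binary functions of $(X,Z)$. Their proxies $\hat g_1,\dots,\hat g_k$ are binary functions of $X$. We assume
$$\mathsf{err}(\hat g_j)=\mathbb P[\hat g_j(X)\ne g_j(X,Z)]\le\varepsilon\qquad\text{for every }j.\tag{1}$$

A *model* $f$ assigns to each $(x,z)$ a distribution on a common finite subset of $[0,1]$, and $f(x,z)$ denotes an independent draw from it. The model has *spread* at most $\rho$ if each of these distributions is supported in an interval of length $\rho$. It is *deterministic* if it has spread $0$, and *blind* if it ignores $z$. Logarithms are natural, and $\Delta(I)$ is the set of distributions on $I$.

**Problem Setting.** A learner knows $\varepsilon$ and the definitions of the groups and proxies. It chooses a finite number $N$ of independent records $(X_t,Z_t,Y_t)\sim\mathcal D$ and sees every pair $(X_t,Y_t)$. It may then *query* records, adaptively, to reveal $Z_t$. Finally it outputs a model. We count queries, and we also report $N$ for our algorithm.

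The model may use group memberships at prediction time. This describes, for instance, a clinic that can ask a current patient for information absent from its archive. Proposition 3.3 shows that such access is necessary below the floor.

## 3 Multicalibration and the Proxy Floor

The calibration error of $f$ on a group $g$ is
$$\mathsf{ECE}(f,g)=\sum_v\Big|\mathbb E\big[g(X,Z)\,\mathbf 1\{f(X,Z)=v\}\,(v-Y)\big]\Big|.$$
For deterministic blind models this is the quantity studied in [BCYS25]. Its extension to randomized models is the one used in [CLNR26, NR26].

**Definition 3.1 (Multicalibration).** A model is $(\mathcal G,\alpha)$-multicalibrated if $\mathsf{ECE}^{\max}(f,\mathcal G):=\max_j\mathsf{ECE}(f,g_j)\le\alpha$.

**Definition 3.2 (Attribute complexity).** Let $n_{\rm rand}(\alpha,\varepsilon,k)$ be the infimum of all $n$ with the following property. For every family of at most $k$ groups and proxies, there is a learner that, under every $\mathcal D$ satisfying (1), makes at most $n$ queries in expectation and achieves $\mathbb E\,\mathsf{ECE}^{\max}(f,\mathcal G)\le\alpha$. Define $n_{\rm det}$ in the same way for learners that output deterministic models. These learners may still use randomness in training.

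Lemma 4.1 of [BCYS25] implies that $\mathsf{ECE}(f,g_j)\le\mathsf{ECE}(f,\hat g_j)+\varepsilon$ for deterministic blind models. The first term can be made arbitrarily small without queries, so both complexities vanish when $\alpha>\varepsilon$. Blind models cannot do substantially better, even with full knowledge of $\mathcal D$. The following example quantifies an obstruction noted in [HJZ23].

**Proposition 3.3.** *There are two groups and proxies satisfying (1) for which every blind model has $\mathsf{ECE}^{\max}(f,\mathcal G)\ge\varepsilon(1-\varepsilon)$.*

The proof is in Appendix B.1.

## 4 Bounds on the Number of Sensitive Attributes

Our first result determines the cost of going below the floor. All implied constants are absolute.

**Theorem 4.1.** *Let $0<\varepsilon\le 1/2$, $0<\alpha\le\varepsilon/5000$ and $k\ge1/\alpha$. Then*
$$n_{\rm rand}(\alpha,\varepsilon,k)=\Theta\!\left(\frac{\varepsilon}{\alpha^3}+\frac{\log k}{\alpha^2}\right).$$
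*The upper bound uses $N=O(\alpha^{-3}+\alpha^{-2}\log k)$ records and nonadaptive queries. The lower bound holds for every $N$, even if the learner is given the marginals $\mathcal D_{XY}$ and $\mathcal D_{XZ}$.*

The proof is in Appendix B.5. We make two remarks. First, the algorithm needs no extra records to compensate for the missing attributes, since $\widetilde\Omega(\alpha^{-3})$ records are needed even when all are fully observed [CLNR26]. When $\log k\le\varepsilon/\alpha$, it queries only an $O(\varepsilon)$ fraction of them. Second, in the setting of [BCYS25] the model developer holds $\mathcal D_{XY}$ and the proxy developer holds $\mathcal D_{XZ}$. The lower bound shows that pooling everything both parties know cannot improve the rate.

The picture changes if the model must give identical individuals the same score, or even similar scores.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1,*
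$$n_{\rm det}(\alpha,\varepsilon,k)=\Omega\!\left(\frac1{\alpha^3}+\frac{\log k}{\alpha^2}\right).$$
*This remains true if the learner is given both marginals and may output any model of spread at most $1/16$.*

The proof is in Appendix B.6. The bound is tight up to logarithmic factors: one can discard the proxies, query every record, and run the learner of [NR26] on the vector of group memberships. Repeating that learner $O(\log(1/\alpha))$ times and validating on fresh records gives a guarantee in expectation.

The hard instance explains the role of randomness. Each feature value contains a high-risk and a low-risk subpopulation, and the small groups force a deterministic model to separate them. Every level set then contains only one kind of individual. Its calibration must be learned entirely from queried records, because unqueried records reveal only the average of the two risks. A randomized model can instead mix the two subpopulations in controlled proportions.

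## 5 Reducing Violations Below the Floor

It is natural to compute calibration residuals with the proxies and use the queries to correct them. This helps if the true and proxy residuals are usually close. However, each proxy errs on its own set of individuals, and these sets may cover the whole population. The usual hedging rule places its prediction at a sign change of a test function that depends on all memberships. A tiny change in that function can move the prediction to a different level set, so the two residuals may be far apart for everyone.

We resolve this with a stable rule. Let $M\ge2$ be a power of two, and set
$$I=\{-M+1,\dots,2M\},\qquad v_i=\min\{1,\max\{0,i/M\}\}.$$
Index $i$ represents the prediction $v_i$. The repeated values at the ends simplify the boundary cases. In the lemma, $C$ is the test function computed from true memberships and $A$ is its proxy version.

**Lemma 5.1 (Stable rounding).** *There is a map $w:[-1,1]^I\times[-1,1]^I\to\Delta(I)$, computable with $O(M\log M)$ arithmetic operations, such that for all $A,C$ and all $y\in[0,1]$,*
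$$\sum_{i\in I}w(A,C)_i\,C_i\,(y-v_i)\le\frac2M,\tag{2}$$
$$\|w(A,C)-w(A,A)\|_2^2\le72\max\Big\{\|C-A\|_\infty,\frac1M\Big\}.\tag{3}$$

The proof is in Appendix B.2. Inequality (2) is the usual hedging guarantee, and (3) is the new property. The construction distinguishes two situations. A steep sign change of $A$ survives perturbation, so hedging there is stable. When there is no steep sign change, we can afford a coarser grid. Averaging over the shifts of that grid spreads the prediction over many indices, which makes any change small in $\ell_2$.

**Algorithm 1: Multicalibration with proxies and sparse queries**

**Input:** $M$, $N$ and a query probability $\pi\in(0,1]$.

Set $\eta=M^2/(10N)$ and $\lambda=\pi/M$. For each $j\le k$, initialize $q_{1,j}=1/k$ and $s_{1,j}=0\in\mathbb R^I$. For $t=1,\dots,N$:

1. Define
$$A_t(x)=\sum_jq_{t,j}\,\hat g_j(x)\,s_{t,j},\qquad C_t(x,z)=\sum_jq_{t,j}\,g_j(x,z)\,s_{t,j},$$
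$$\hat w_t(x)=w(A_t(x),A_t(x)),\qquad w_t(x,z)=w(A_t(x),C_t(x,z)).$$
2. Draw $R_t\sim\mathrm{Bernoulli}(\pi)$ independently, and query $Z_t$ if $R_t=1$.
3. Define the proxy and true residual vectors by
$$\hat u_{t,j}(i)=\hat g_j(X_t)\,\hat w_t(X_t)_i\,(Y_t-v_i),\qquad u_{t,j}(i)=g_j(X_t,Z_t)\,w_t(X_t,Z_t)_i\,(Y_t-v_i).$$
Compute $\tilde u_{t,j}=\hat u_{t,j}+\frac{R_t}{\pi}(u_{t,j}-\hat u_{t,j})$, which uses $Z_t$ only if it was queried.
4. Update
$$q_{t+1,j}\propto q_{t,j}\exp\big(\lambda\langle s_{t,j},\tilde u_{t,j}\rangle\big),\qquad s_{t+1,j}=\mathrm{Proj}_{[-1,1]^I}\big(s_{t,j}+\eta\,\tilde u_{t,j}\big).$$

**Return** the model that, on input $(x,z)$, draws $t$ uniformly from $\{1,\dots,N\}$, draws $i\sim w_t(x,z)$, and predicts $v_i$.

**Theorem 5.2.** *Assume (1), and let $n=\pi N$ be the expected number of queries. If*
$$N\ge M^3,\qquad n\ge\varepsilon M^3,\qquad n\ge M^2(1+\log k),\tag{4}$$
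*then Algorithm 1 returns a model with $\mathbb E\,\mathsf{ECE}^{\max}(f,\mathcal G)\le72/M$.*

The proof is in Appendix B.3. The theorem holds for every $k\ge1$ and $\varepsilon\in[0,1]$. Each record costs $O(kM+M\log M)$ arithmetic operations. Since the queries are independent of the data, the individuals to be surveyed can be chosen before training. Appendix A shows that the output can also retain the mean-squared error of an existing model, up to $O(\alpha)$.

## 6 Conclusion

Proxies remain useful below their own error rate. They reduce the leading term in the number of sensitive attributes from $\alpha^{-3}$ to $\varepsilon\alpha^{-3}$, and this is optimal. In the worst case the reduction is available only to models that sometimes give substantially different scores to the same individual.

We have not optimized constants, and we do not locate the transition within $\varepsilon/5000<\alpha\le\varepsilon$. Our lower bounds use $k\ge1/\alpha$ groups, and the exact complexity for smaller families remains open.

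## Impact Statement

These results can reduce the amount of sensitive information collected for training. The resulting models use sensitive attributes at prediction time and randomize their scores, either of which may be unacceptable in an application. Proposition 3.3 and Theorem 4.2 quantify the cost of ruling out each.

## A Additional Theoretical Results

Write $\mathsf{MSE}(f)=\mathbb E[(f(X,Z)-Y)^2]$.

**Proposition A.1.** *Let $f_0$ be a deterministic blind model. If $\mathcal G$ contains $\mathbf 1\{f_0\ge r\}$ for every $r\in\mathrm{Im}(f_0)$, then every model $f$ satisfies*
$$\mathsf{MSE}(f)\le\mathsf{MSE}(f_0)+4\,\mathsf{ECE}^{\max}(f,\mathcal G).$$

These groups are their own proxies, so adding them does not change $\varepsilon$.

*Proof.* Pointwise, $(f-Y)^2-(f_0-Y)^2\le2(f-Y)(f-f_0)$. The added groups include the constant group $1$, and $\mathbb E[(f-Y)f]\le\mathsf{ECE}(f,1)$. Moreover, $f_0$ is a nonnegative combination of the added groups with total weight at most one. Hence $|\mathbb E[(f-Y)f_0]|\le\mathsf{ECE}^{\max}(f,\mathcal G)$. ∎

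## B Proofs

### B.1 Proof of Proposition 3.3

Let $X$ be constant and $Y=Z\sim\mathrm{Bernoulli}(\varepsilon)$. Take the groups $Z$ and $1-Z$, with proxies $0$ and $1$. A blind model with mean prediction $m$ has calibration errors $\varepsilon(1-m)$ and $(1-\varepsilon)m$ on them. The larger of these is at least $\varepsilon(1-\varepsilon)$. ∎

### B.2 Proof of Lemma 5.1

*Step 1: Hedges on subgrids.* For $a\in\{0,\dots,M-1\}$ and $d\in\{1,2,4,\dots,M\}$, let
$$\Lambda(a,d)=\{i\in I:i\equiv a\pmod d\}.$$
Its first index has $v_i=0$ and its last has $v_i=1$. A *hedge* of $C$ on this subgrid is any of the following distributions:

- the point mass at the first index, if $C\le0$ there;
- the point mass at the last index, if $C>0$ there;
- for neighbors $l$ and $r=l+d$ with $C_l>0\ge C_r$, mass $|C_r|/(C_l+|C_r|)$ at $l$ and mass $C_l/(C_l+|C_r|)$ at $r$.

A hedge always exists. For a hedge $\omega$ of the first two kinds, $\sum_i\omega_iC_i(y-v_i)\le0$. For the third kind,
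$$\sum_i\omega_iC_i(y-v_i)=\frac{C_l|C_r|}{C_l+|C_r|}(v_r-v_l)\le\frac dM\min\{C_l,|C_r|\}.\tag{5}$$

*Step 2: The construction.* Call $\Lambda(a,d)$ *steep* if it has neighbors $l<r$ with $A_l>1/d$ and $A_r<-1/d$. The subgrid $\Lambda(a,1)$ is never steep. Let $d_a\le M$ be the largest power of two such that none of $\Lambda(a,1),\Lambda(a,2),\Lambda(a,4),\dots,\Lambda(a,d_a)$ is steep. This number depends on $A$ but not on $C$.

Put $\beta=\max\{\|C-A\|_\infty,1/M\}$. Let $d_*$ be the smallest member of $\{1,2,4,\dots\}$ that exceeds $1/(4\beta)$. Then $d_*\le M/2$, with equality when $C=A$. Also,
$$d_*=1\quad\text{or}\quad d_*\beta\le1/2.\tag{6}$$

For each $a$ we define a hedge $w^a(A,C)$ of $C$ on $\Lambda(a,\bar d_a)$, where $\bar d_a=\min\{d_a,d_*\}$.

If $d_a\ge d_*$, take the first hedge on $\Lambda(a,d_*)$ in a fixed order.

If $d:=d_a<d_*$, then $\beta\le1/(4d)$ and $\Lambda(a,2d)$ is steep. Let $l$ and $r=l+2d$ be its leftmost steep pair, and let $m=l+d$. We have
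$$C_l>\frac1{4d},\qquad C_r<-\frac1{4d}.\tag{7}$$
Take the hedge on $(m,r)$ if $C_m>0$, and the hedge on $(l,m)$ otherwise.

Finally, set $w(A,C)=\frac1M\sum_aw^a(A,C)$. All subgrids of a given step can be scanned in $O(M)$ operations, which gives the stated running time.

*Step 3: The hedging inequality.* Fix $a$ and write $d=\bar d_a$. The subgrid $\Lambda(a,d)$ is not steep, so each pair of neighbors has $A_l\le1/d$ or $A_r\ge-1/d$. The right side of (5) is therefore at most
$$\frac dM\min\Big\{1,\frac1d+\beta\Big\}.$$
If $d=1$, this is at most $1/M$. If $d>1$, it is at most $3/(2M)$ by (6). Averaging over $a$ proves (2).

*Step 4: Stability for one shift.* Let $D^a=w^a(A,C)-w^a(A,A)$. The second distribution is supported on $\Lambda(a,\min\{d_a,M/2\})\subseteq\Lambda(a,\bar d_a)$. Hence $D^a$ is supported on $\Lambda(a,\bar d_a)$.

Suppose $d=d_a<d_*$. Then both distributions use the same triple $l,m,r$. Writing $C_m^\pm=\max\{\pm C_m,0\}$, the masses of $w^a(A,C)$ at $l$ and $r$ are
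$$\frac{C_m^-}{C_m^-+C_l}\qquad\text{and}\qquad\frac{C_m^+}{C_m^++|C_r|}.$$
On the convex region $\{p\ge0,\ q\ge1/(4d)\}$, the gradient of $p/(p+q)$ has $\ell_1$ norm $1/(p+q)\le4d$. By (7), each of the two masses changes by at most $4d\beta$ when $C$ is replaced by $A$. The mass at $m$ changes by at most $8d\beta$.

Thus, for every $a$, we have $\|D^a\|_1\le\delta_{\bar d_a}$, where
$$\delta_d=16d\beta\quad(d<d_*),\qquad\delta_{d_*}=2.$$
Since the entries of $D^a$ sum to zero, we also have $\|D^a\|_\infty\le\delta_{\bar d_a}/2$.

*Step 5: Averaging the shifts.* Let $\rho_d$ be the fraction of shifts with $\bar d_a=d$, and let $D_d=\frac1M\sum_{a:\bar d_a=d}D^a$. Each index belongs to $\Lambda(a,d)$ for exactly $M/d$ values of $a$. Therefore
$$\|D_d\|_1\le\rho_d\delta_d,\qquad\|D_d\|_\infty\le\frac{\delta_d}{2d},\qquad\|D_d\|_2^2\le\frac{\rho_d\delta_d^2}{2d}.$$
Apply the triangle inequality and Cauchy–Schwarz, using $\sum_d\rho_d=1$ and summing over powers of two:
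$$\Big\|\sum_dD_d\Big\|_2^2\le\sum_{d\le d_*}\frac{\delta_d^2}{2d}=128\beta^2(d_*-1)+\frac2{d_*}\le64\beta+8\beta.$$
The last step uses (6) and $d_*>1/(4\beta)$. This proves (3). ∎

### B.3 Proof of Theorem 5.2

Let $\mathcal F_t$ be generated by the first $t$ complete records and query coins. Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, and set $\sigma^2=1+73(\varepsilon+1/M)/\pi$.

*Step 1: Moments of the residual estimates.* Since $\|s_{t,j}\|_\infty\le1$,
$$\mathbb E_t\|C_t(X_t,Z_t)-A_t(X_t)\|_\infty\le\sum_jq_{t,j}\,\mathsf{err}(\hat g_j)\le\varepsilon.$$
Both $u_{t,j}$ and $\hat u_{t,j}$ have $\ell_1$ norm at most one, and one of them vanishes when $g_j\ne\hat g_j$. Consequently, at the $t$-th record,
$$\|u_{t,j}-\hat u_{t,j}\|_2^2\le\mathbf 1\{g_j\ne\hat g_j\}+\|w_t-\hat w_t\|_2^2.$$
By (3), the conditional expectation of this quantity is at most $73(\varepsilon+1/M)$.

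Now $\tilde u_{t,j}=u_{t,j}+(R_t/\pi-1)(u_{t,j}-\hat u_{t,j})$. The factor $R_t/\pi-1$ is independent of the record and the past, with mean zero and variance $1/\pi-1$. It follows that $\|\tilde u_{t,j}\|_1\le2/\pi-1$, and that $\psi_{t,j}=\tilde u_{t,j}$ satisfies
$$\|\psi_{t,j}\|_1\le\frac2\pi,\qquad\mathbb E_t\langle s,\psi_{t,j}\rangle^2\le\frac4\pi,\qquad\mathbb E_t\|\psi_{t,j}\|_2^2\le\sigma^2\tag{8}$$
for every $\mathcal F_{t-1}$-measurable $s\in[-1,1]^I$.

Let $U_{t,j}=\mathbb E_t\tilde u_{t,j}=\mathbb E_tu_{t,j}$. Since $\|U_{t,j}\|_1\le1$ and centering reduces second moments, $\psi_{t,j}=U_{t,j}-\tilde u_{t,j}$ also satisfies (8).

*Step 2: A regret bound.* Take any adapted array $\psi_{t,j}$ satisfying (8). Generate $q_{t,j}$ and $s_{t,j}$ by the updates of Algorithm 1 with $\psi$ in place of $\tilde u$, and put $p_{t,j}=\langle s_{t,j},\psi_{t,j}\rangle$. We claim that
$$\frac1N\mathbb E\max_j\Big\|\sum_t\psi_{t,j}\Big\|_1\le\frac1N\mathbb E\sum_{t,j}q_{t,j}p_{t,j}+\frac{35}M.\tag{9}$$

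For $s\in[-1,1]^I$, nonexpansiveness of the projection gives
$$2\eta\langle s-s_{t,j},\psi_{t,j}\rangle\le\|s-s_{t,j}\|_2^2-\|s-s_{t+1,j}\|_2^2+\eta^2\|\psi_{t,j}\|_2^2.$$
Sum over $t$ and maximize over $s$, using $|I|=3M$:
$$\Big\|\sum_t\psi_{t,j}\Big\|_1\le\sum_tp_{t,j}+\frac{3M}{2\eta}+\frac\eta2\sum_t\|\psi_{t,j}\|_2^2.$$

Next, $|\lambda p_{t,j}|\le2/M\le1$. Applying $e^x\le1+x+x^2$ to the increments of $\log\sum_j\exp(\lambda\sum_{\tau\le t}p_{\tau,j})$ gives
$$\max_j\sum_tp_{t,j}\le\sum_{t,j}q_{t,j}p_{t,j}+\frac{\log k}\lambda+\lambda\sum_{t,j}q_{t,j}p_{t,j}^2.$$

Finally, $\frac{\pi^2}4\|\psi_{t,j}\|_2^2\in[0,1]$, and $e^x\le1+2x$ on that interval. Hence $\mathbb E\exp\big(\frac{\pi^2}4\sum_t\|\psi_{t,j}\|_2^2\big)\le\exp(N\pi^2\sigma^2/2)$. Summing over $j$ and applying Jensen's inequality yields
$$\mathbb E\max_j\sum_t\|\psi_{t,j}\|_2^2\le2N\sigma^2+\frac{4\log k}{\pi^2}.$$

Combining these three bounds proves (9) with the additive term
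$$\frac{M\log k}n+\frac4M+\frac{15}M+\eta\sigma^2+\frac{M^2\log k}{5n^2}.$$
By (4), the first summand is at most $1/M$ and the last is at most $0.1/M$. Also,
$$\eta\sigma^2=\frac1{10}\Big(\frac{M^2}N+\frac{73\varepsilon M^2}n+\frac{73M}n\Big)\le\frac{14.7}M.$$
The total is below $35/M$, as claimed.

*Step 3: The population violation.* The vector $\frac1N\sum_tU_{t,j}$ lists the population residuals of the returned model on $g_j$, index by index. Merging indices with equal values cannot increase its $\ell_1$ norm, so
$$\mathsf{ECE}(f,g_j)\le\frac1N\Big\|\sum_t\tilde u_{t,j}\Big\|_1+\frac1N\Big\|\sum_t(U_{t,j}-\tilde u_{t,j})\Big\|_1.$$

Apply (9) to $\psi=\tilde u$. The iterates are then those of the algorithm, and (2) gives
$$\mathbb E_t\sum_jq_{t,j}p_{t,j}=\mathbb E_t\sum_iw_t(X_t,Z_t)_i\,C_t(X_t,Z_t)_i\,(Y_t-v_i)\le\frac2M.$$

Then apply (9) to $\psi=U-\tilde u$, with auxiliary iterates used only in the analysis, as in [NJLS09]. These iterates are $\mathcal F_{t-1}$-measurable, so $\mathbb E_t\sum_jq_{t,j}p_{t,j}=0$. Altogether,
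$$\mathbb E\,\mathsf{ECE}^{\max}(f,\mathcal G)\le\frac{2+35+35}M.\qquad∎$$

### B.4 Tools for the Lower Bounds

The first lemma limits the information carried by the queries. We use it together with the standard bound
$$\mathrm{KL}\big(\mathrm{Bernoulli}(r)\,\|\,\mathrm{Bernoulli}(r_0)\big)\le\frac{(r-r_0)^2}{r_0(1-r_0)}.\tag{10}$$

**Lemma B.1.** *Let $\theta$ be uniform on a finite set, and let the distributions $\mathcal D_\theta$ share both marginals $\mathcal D_{XY}$ and $\mathcal D_{XZ}$. Suppose some kernel $Q$ satisfies $\mathrm{KL}(\mathcal D_\theta(Z\mid x,y)\,\|\,Q(\cdot\mid x,y))\le\kappa$ for all $\theta,x,y$. If a learner makes at most $n$ queries in expectation, the mutual information between $\theta$ and its transcript is at most $\kappa n$.*

*Proof.* The transcript consists of the learner's coins, all pairs $(X_t,Y_t)$, and the query answers. Let $P_\theta$ be its law, and let $P_0$ be its law when the answers are drawn from $Q$. The coins, the pairs and the two marginals do not depend on $\theta$. Conditional on the past, a new query to record $t$ returns a draw from $\mathcal D_\theta(Z\mid X_t,Y_t)$. The chain rule therefore gives $\mathrm{KL}(P_\theta\|P_0)\le\kappa n$. The mutual information is at most the average of these divergences. ∎

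The second lemma shows that calibration forces accurate predictions on a staircase. Let $K\ge2$ be a power of two, and let $X$ be uniform on $\{0,\dots,K-1\}$. For a set $S$ of bit positions, the Walsh function $\chi_S(x)$ is $-1$ raised to the sum of the bits of $x$ in $S$. For a base value $p_0$ and $\theta\in\{\pm1\}^K$, set
$$h=\frac1{8K},\qquad p(x)=p_0+hx,\qquad\mu(x)=p(x)+\frac{h\theta_x}4.\tag{11}$$

**Lemma B.2.** *Let $V$ be a finitely valued random variable jointly distributed with $X$, and let*
$$W=\max_S\sum_v\Big|\mathbb E\big[\chi_S(X)\,\mathbf 1\{V=v\}\,(v-\mu(X))\big]\Big|.$$
*Then $\mathbb P[|V-\mu(X)|\ge h/4]\le36W/h$.*

*Proof.* Put $\nu_v(x)=\mathbb P[X=x,V=v]\,(v-\mu(x))$. Let $m_i(v)$ be the maximum of $|\sum_{x\in J}\nu_v(x)|$ over dyadic intervals $J$ of length $2^i$. The indicator of any such interval is a signed average of the $K/2^i$ Walsh functions that ignore the lowest $i$ bits. Thus $m_i(v)$ is at most the average of $|\sum_x\chi_S(x)\nu_v(x)|$ over those functions, and
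$$\sum_vm_i(v)\le W.\tag{12}$$

Let $x_v$ minimize $|v-p(x)|$. For $x\ne x_v$, the residual $v-\mu(x)$ has the sign of $x_v-x$, and
$$|v-\mu(x)|\ge h\big(|x-x_v|-\tfrac34\big)\ge\frac h4|x-x_v|.$$
The points with $2^i\le|x-x_v|<2^{i+1}$ meet at most four dyadic intervals of length $2^i$. None of these intervals contains $x_v$, so $\nu_v$ has constant sign on each. Hence
$$\mathbb P\big[V=v,\ 2^i\le|X-x_v|<2^{i+1}\big]\le\frac{16\,m_i(v)}{2^ih}.$$
By (12), the sum over $v$ and $i$ is at most $32W/h$. The remaining events $\{V=v,X=x_v\}$ with $|v-\mu(x_v)|\ge h/4$ have total probability at most $\sum_v4m_0(v)/h\le4W/h$. ∎

We will use the following consequence. Suppose $\theta$ is uniform, the transcript determines the conditional law of $V$ given $X$, and $\mathbb P[|V-\mu(X)|\ge h/4]\le1/4$ on average over $\theta$ and the transcript. For each $x$, draw $V_x$ from that law and guess $\theta_x$ by the sign of $V_x-p(x)$. A wrong guess implies $|V_x-\mu(x)|\ge h/4$, so the average error probability is at most $1/4$.

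Let $H_b$ be the binary entropy function. By Fano's inequality in each coordinate and concavity of $H_b$, the transcript carries at least $K(\log2-H_b(1/4))\ge K/8$ nats about $\theta$. Under the hypotheses of Lemma B.1, this gives
$$n\ge\frac K{8\kappa}=\frac1{64h\kappa}.\tag{13}$$

### B.5 Proof of Theorem 4.1

*Step 1: The upper bound.* Choose a power of two $M\in[72/\alpha,144/\alpha)$. Apply Theorem 5.2 with
$$n=\max\{\varepsilon M^3,\ M^2(1+\log k)\},\qquad N=\max\{M^3,\lceil n\rceil\},\qquad\pi=n/N.$$

For the lower bounds, fix a successful learner that makes at most $n$ queries in expectation. Write $\mathcal E=\mathsf{ECE}^{\max}(f,\mathcal G)$, so that $\mathbb E\,\mathcal E\le\alpha$.

*Step 2: The term $\varepsilon/\alpha^3$.* Choose a power of two $K$ with $600\alpha\le h<1200\alpha$ in (11). The assumptions on the parameters give
$$K\ge2,\qquad4K\le k,\qquad4h\le\varepsilon,\qquad144\alpha/h\le1/4.\tag{14}$$
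Take $p_0=1/2$, so that $p(x)\in[1/2,5/8]$. Let $Z\sim\mathrm{Bernoulli}(\varepsilon)$ be independent of $X$, and set
$$\mathbb P[Y=1\mid x,Z=0]=\mu(x),\qquad\mathbb P[Y=1\mid x,Z=1]=p(x)-\frac{(1-\varepsilon)h\theta_x}{4\varepsilon}.$$
These are valid probabilities by (14). Since $\mathbb P[Y=1\mid x]=p(x)$, neither marginal depends on $\theta$.

Use the $2K$ groups $(1-z)(1\pm\chi_S(x))/2$, with proxies $(1\pm\chi_S(x))/2$. They satisfy (1). Let $V=f(X,0)$. Subtracting the residuals of the two groups associated with $S$ shows that $(1-\varepsilon)W\le2\mathcal E$, so $W\le4\mathcal E$. By Lemma B.2 and (14), $\mathbb P[|V-\mu(X)|\ge h/4]$ is at most $1/4$ on average.

By Bayes' rule,
$$\mathbb P[Z=1\mid x,Y=1]=\varepsilon-\frac{(1-\varepsilon)h\theta_x}{4p(x)},\qquad\mathbb P[Z=1\mid x,Y=0]=\varepsilon+\frac{(1-\varepsilon)h\theta_x}{4(1-p(x))}.$$
With $Q=\mathrm{Bernoulli}(\varepsilon)$, inequality (10) allows $\kappa=h^2/\varepsilon$. Then (13) gives $n\ge\varepsilon/(64h^3)=\Omega(\varepsilon/\alpha^3)$.

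*Step 3: The term $\alpha^{-2}\log k$.* Put $k'=\lfloor k/4\rfloor$, $L=\lceil1/(2\varepsilon)\rceil\le1/\varepsilon$ and $\delta=25\alpha$. Let $X=(B,\xi)$ be uniform on $\{1,\dots,L\}\times\{\pm1\}^{k'}$. Let $Z$ be an independent uniform bit, and write $\zeta=2Z-1$. For a uniform hidden index $\theta\in\{1,\dots,k'\}$, set
$$\mathbb P[Y=1\mid X,Z]=\frac12+\zeta\Big(\frac14+\delta\xi_\theta\Big).$$
Both marginals are uniform.

Use the groups $\{\xi_j=\pm1\}$, which are their own proxies, and the groups $\{B=b,Z=z\}$, with proxy $0$. The latter have error $1/(2L)\le\varepsilon$. There are $2k'+2L\le k$ groups in total.

Fix the output model and let $H=\mathbf 1\{f(X,Z)>1/2\}$. When $Z=1$, every prediction $v\le1/2$ is at least $1/8$ below the conditional mean. When $Z=0$, every prediction $v>1/2$ is at least $1/8$ above it. Summing over the $2L$ small groups gives
$$\mathbb P[H\ne Z]\le16L\mathcal E\le16\mathcal E/\varepsilon.$$

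The numbers $T_j=\mathbb E[\xi_jH(f-\frac12-\frac\zeta4)]$ can be computed from $f$ without knowing $\theta$. They satisfy
$$T_j=\mathbb E[\xi_jH(f-Y)]+\delta\,\mathbb E[\xi_j\xi_\theta H\zeta].$$
The first term has absolute value at most $2\mathcal E$. Replacing $H$ by $Z$ in the second term gives $\frac\delta2\mathbf 1\{j=\theta\}$. Therefore
$$\Big|T_j-\frac\delta2\mathbf 1\{j=\theta\}\Big|\le2\mathcal E+\frac{16\delta\mathcal E}\varepsilon\le3\mathcal E.$$

By Markov's inequality, $\mathcal E\le2\alpha$ with probability at least $1/2$. On that event $3\mathcal E<\delta/4$, so the largest $T_j$ identifies $\theta$. Fano's inequality shows that the transcript carries at least $\frac12\log k'-\log2\ge\frac14\log k$ nats about $\theta$, where we used $k\ge10^4$.

The conditional probabilities of $Z=1$ given $(X,Y)$ are $3/4+\delta\xi_\theta$ when $Y=1$ and $1/4-\delta\xi_\theta$ when $Y=0$. Comparing with $\delta=0$, Lemma B.1 applies with $\kappa=6\delta^2$. Thus $n\ge\log k/(24\delta^2)=\Omega(\alpha^{-2}\log k)$.

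The larger of the bounds in Steps 2 and 3 is at least half their sum, which completes the proof. ∎

### B.6 Proof of Theorem 4.2

The term $\alpha^{-2}\log k$ follows from Theorem 4.1. It remains to prove the cubic term for models of spread at most $1/16$.

*Step 1: The instance.* Choose $K$ as in (14) and take $p_0=3/4$. Let $Z$ be a uniform bit independent of $X$, and set
$$\mathbb P[Y=1\mid x,Z=1]=\mu(x),\qquad\mathbb P[Y=1\mid x,Z=0]=1-\mu(x).$$
Both marginals are uniform. Use the $2K$ groups $(1\pm\chi_S(x))/2$, which are their own proxies. Add the $2K$ singleton groups $\{(x,z)\}$, with proxy $0$ and error $1/(2K)=4h\le\varepsilon$.

*Step 2: The level sets separate the two attribute values.* Suppose $\mathcal E<h/2$. The calibration error on a singleton is
$$4h\,\mathbb E\big|f(x,z)-\mathbb P[Y=1\mid x,z]\big|.$$
Hence some possible output at $(x,z)$ is within $1/8$ of the conditional mean. By the spread assumption, all possible outputs are within $3/16$ of it. Since $\mu(x)\ge3/4-1/64$, it follows that
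$$f(x,0)<\tfrac12<f(x,1)\qquad\text{almost surely, for every }x.$$

Let $V=f(X,1)$. The level sets above $1/2$ contain only individuals with $Z=1$, so the Walsh groups give $W/2\le2\mathcal E$. Lemma B.2 yields
$$\mathbb P[|V-\mu(X)|\ge h/4]\le144\,\mathcal E/h.$$
This inequality also holds when $\mathcal E\ge h/2$, because its right side then exceeds one. By (14), the left side is at most $1/4$ on average.

*Step 3: Information per query.* We have $\mathbb P[Z=1\mid x,Y=1]=\mu(x)$ and $\mathbb P[Z=1\mid x,Y=0]=1-\mu(x)$. Define $Q$ by replacing $\mu$ with $p$. Since $p(x)(1-p(x))\ge7/64$, inequality (10) allows $\kappa=h^2$. Finally, (13) gives
$$n\ge\frac1{64h^3}=\Omega(\alpha^{-3}).\qquad∎$$
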